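# THE EXISTENCE OF STRICTLY EFFICIENT SUBGRADIENTS WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem and the sum rule of Li and Xu for strictly efficient subgradients are examined for range spaces that need not be locally convex. Both hold for every range space when the domain is finite-dimensional. For the range $\ell_p$, $0<p<1$, both fail on every infinite-dimensional normed space. For the range $L_0$, which has no nonzero continuous linear functional, they hold on a separable Banach space exactly when that space embeds in $L_0$.

## 1. Introduction

Subgradients of set-valued maps have been studied under several notions of efficiency. Borwein [1] proved a sandwich theorem for convex relations, and Lin [11] and Taa [14] obtained Moreau–Rockafellar theorems for weak subdifferentials. Hernández and Rodríguez-Marín [6] gave existence conditions for weak and strong subgradients. Zălinescu [16] showed that several published existence theorems fail for want of a continuity hypothesis.

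Li and Xu [10] introduced the strictly efficient subgradient. For arbitrary real topological vector spaces $X$ and $Y$, they state that a cone-convex map from $X$ to $Y$ has such a subgradient at each strictly efficient value, provided it has a continuous selection near the point [10, Theorem 3.1]. They also state a sum rule [10, Theorem 3.3]. Their proofs use a convex neighbourhood of zero in $Y$, and so cover locally convex $Y$. The other existence theorems known to us likewise use a continuous linear functional on $Y$, or else order completeness.

We ask how far these two theorems extend. We first show that they are equivalent for each pair $(X,Y)$, and then prove the following.

1. If $\dim X<\infty$, they hold for every $Y$. No selection is needed for existence, and there is a subgradient of rank at most one (Theorem 3.2).
2. If $X$ is any infinite-dimensional normed space, they fail for $Y=\ell_p$, $0<p<1$ (Theorem 4.2). So they are false in the stated generality, and the dimension restriction in (1) is sharp among normed spaces.
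3. If $X$ is a separable Banach space and $Y=L_0$, they hold if and only if $X$ is isomorphic to a subspace of $L_0$. For $X=\ell_q$ or $L_q$, $1\le q<\infty$, this means $q\le2$ (Theorem 5.2).
4. If $Y=L_p$, $0<p<1$, and $X=\ell_q$ or $L_q$ with $1+p<q<\infty$, they hold if and only if $q\le2$ (Theorem 5.2). We do not settle the range $1\le q\le1+p$.

The counterexamples adapt the coding device of Maurey and Rosenthal [12]. The positive parts of (3) and (4) rest on a theorem about convex cones in $L_p$ (Theorem 5.1). Its closest predecessors are two theorems of Kalton for $0<p<1$. Every nonzero operator on $L_p$ is an isomorphism on a copy of $\ell_2$ ([7], [9, Theorem 7.20]), and every nonzero operator from $L_p$ to $L_0$ is an isomorphism on a copy of $L_q$, for $p<q\le2$ [8]. Our plan of summing nearly negligible increments over adaptively chosen sets is modelled on the first of these.

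## 2. Preliminaries and definitions

All topological vector spaces are real and Hausdorff. We write $L(X,Y)$ for the continuous linear operators from $X$ to $Y$, and "embeds" means "is isomorphic to a subspace". For $A\subset Y$, let $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}$.

The ordering cone $D\subset Y$ is pointed and convex and has a base $B$. That is, $B$ is nonempty and convex, $0\notin\operatorname{cl}B$ and $D=\operatorname{cone}B$. Set-valued maps $F:C\to2^Y$ have nonempty values on a convex set $C\subset X$, and
$$\operatorname{epi}F=\{(x,y):x\in C,\ y\in F(x)+D\}.$$

**Definition 2.1.** A cone $N\subset Y$ is *$B$-strict* if $0\notin\operatorname{cl}(B+N)$. A point $\bar y$ of a set $M\subset Y$ is *strictly efficient*, written $\bar y\in FE(M,B)$, if $\operatorname{cone}(M-\bar y)$ is $B$-strict.

This is the notion of [3, 10], since it says that $\operatorname{cone}(M-\bar y)\cap(U-B)=\emptyset$ for some neighbourhood $U$ of zero.

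**Remark 2.1.** If $N$ is $B$-strict, so are its subcones, its closure and $N+D$. For the last of these, note that $B+D+N\subset[1,\infty)(B+N)$ and use a balanced neighbourhood of zero.

**Definition 2.2.** ([10]) An operator $T\in L(X,Y)$ is a *strict subgradient* of $F$ at $(\bar x,\bar y)$, where $\bar y\in F(\bar x)$, if
$$\bar y-T\bar x\in FE\Big(\bigcup_{x\in C}(F(x)-Tx),\,B\Big).$$
These operators form the set $\partial_{FE}F(\bar x,\bar y)$.

**Definition 2.3.** The map $F$ is *$D$-convex* if $\operatorname{epi}F$ is convex. It is *connected* at $x_0\in\operatorname{int}C$ if it has a continuous selection on a neighbourhood of $x_0$.

**Definition 2.4.** The pair $(X,Y)$ has *property (S)* if, for every $D$ and $B$, we have $\partial_{FE}F(\bar x,\bar y)\ne\emptyset$ whenever $F:C\to2^Y$ is $D$-convex, $F$ is connected at $\bar x\in\operatorname{int}C$, and $\bar y\in FE(F(\bar x),B)$.

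Thus [10, Theorem 3.1] asserts that every pair has (S).

For a convex cone $K\subset X\times Y$ and $T\in L(X,Y)$, put
$$K(x)=\{y:(x,y)\in K\},\qquad K_T=\{y-Tx:(x,y)\in K\}.$$
Then $K(x)+K(x')\subset K(x+x')$. We use two conditions on $K$.

- **(K1)** Every $K(x)$ is nonempty, $B\subset K(0)$, and $K(0)$ is $B$-strict.
- **(K2)** For each neighbourhood $V$ of zero in $Y$, $K(x)$ meets $V$ for all $x$ near zero.

**Lemma 2.1.** *Let $F$ be $D$-convex, $\bar x\in\operatorname{int}C$ and $\bar y\in FE(F(\bar x),B)$. The convex cone $K=\operatorname{cone}(\operatorname{epi}F-(\bar x,\bar y))$ satisfies (K1). It satisfies (K2) if $F$ is connected at $\bar x$. If $K_T$ is $B$-strict, then $T\in\partial_{FE}F(\bar x,\bar y)$.*

**Proof.** Assume $(\bar x,\bar y)=(0,0)$. The set $C$ is absorbing and $D\subset K(0)\subset\operatorname{cone}F(0)+D$, so (K1) follows from Remark 2.1. Let $f$ be a continuous selection near zero and let $V$ be an open neighbourhood of zero. Choose $t>0$ with $tf(0)\in V$. Then $tf(x/t)\in K(x)\cap V$ for $x$ near zero. The last assertion holds because $F(x)-Tx\subset K_T$. ∎

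We write $L_p=L_p[0,1]$, with probability $\mathbf P$ and expectation $\mathbf E$. For $0\le p<1$ its topology is given by
$$|f|_p=\mathbf E|f|^p\quad(p>0),\qquad |f|_0=\mathbf E\min\{1,|f|\}.$$
For $0<q\le2$, let $\theta_q$ be a random variable with characteristic function $e^{-|t|^q}$. We need two classical results.

**Lemma 2.2.** (Nikishin [13]; see [15, III.H]) *Let $X$ be a Banach space, $T\in L(X,L_0)$ and $\varepsilon>0$. There are a set $A$ with $\mathbf P(A)\ge1-\varepsilon$ and a constant $M$ such that $\mathbf P(|1_ATx|>s)\le M\|x\|/s$ for all $x\in X$ and $s>0$. In particular, $1_AT\in L(X,L_{1/2})$.*

**Lemma 2.3.** (See [2]) *Let $0<q\le2$.*

*(a) The function $\exp(-\|f\|_q^q)$ is positive definite on $L_q$.*

*(b) Let $H$ be a separable normed space. Let $\varphi:H\to[0,\infty)$ be continuous, with $\varphi(tx)=|t|^q\varphi(x)$ and $e^{-\varphi}$ positive definite. Then there is a linear map $j:H\to L_0$ such that each $jx$ has the law of $\varphi(x)^{1/q}\theta_q$.*

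Part (b) is the usual consequence of the theorems of Bochner and Kolmogorov.

## 3. Subdifferentials with an arbitrary range space

**Theorem 3.1.** *The pair $(X,Y)$ has (S) if and only if the following sum rule holds for every $D$ and $B$. If $F_1,F_2:C\to2^Y$ are $D$-convex, $F_1$ is connected at some $x_0\in\operatorname{int}C$, and $y_i\in F_i(\bar x)$, then*
$$\partial_{FE}(F_1+F_2)(\bar x,y_1+y_2)\subset\partial_{FE}F_1(\bar x,y_1)+\partial_{FE}F_2(\bar x,y_2).$$

**Proof.** Suppose that (S) holds and that $T$ belongs to the left side. After translating, and subtracting $T$ from $F_1$, we may assume $\bar x=0$, $y_1=y_2=0$ and $T=0$. Define
$$G(x)=\bigcup\{F_1(u)+F_2(v):u,v\in C,\ u-v=x\},\qquad x\in C-C.$$
This map is $D$-convex and $0\in FE(G(0),B)$. It is connected at $0\in\operatorname{int}(C-C)$, because $G(x)\supset F_1(x_0+x)+F_2(x_0)$ for $x$ near zero. Take $S\in\partial_{FE}G(0,0)$. Setting $v=0$ gives $S\in\partial_{FE}F_1(0,0)$, and setting $u=0$ gives $-S\in\partial_{FE}F_2(0,0)$.

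Conversely, let $F$ be as in Definition 2.4, with $(\bar x,\bar y)=(0,0)$. On $C_0=C\cap(-C)$ put $F_1(x)=F(x)$ and $F_2(x)=F(-x)$. Since $F_1(x)+F_2(x)\subset2F(0)+D$, zero is a strict subgradient of $F_1+F_2$ at $(0,0)$. The sum rule therefore provides some $T\in\partial_{FE}F_1(0,0)$.

If $x\in C$ and $y\in F(x)$, then for small $t>0$ we have $tx\in C_0$ and $t(y-Tx)\in F_1(tx)-T(tx)+D$. By Remark 2.1, $T\in\partial_{FE}F(0,0)$. ∎

From now on it is enough to study (S).

**Lemma 3.1.** *Let $K$ satisfy (K1), and let $e\in X$ and $v\in Y$ satisfy $v\notin\operatorname{cl}K(e)$ and $-v\notin\operatorname{cl}K(-e)$. Then the cone $\{y-tv:t\in\mathbb R,\ y\in K(te)\}$ is $B$-strict.*

**Proof.** Choose a balanced neighbourhood $U$ of zero with
$$(U+U)\cap(B+K(0))=\emptyset,\qquad(\pm v+U)\cap K(\pm e)=\emptyset.$$
Fix $y_\pm\in K(\pm e)$, and take $\delta\in(0,1]$ with $\delta(y_\pm\mp v)\in U$.

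Suppose that $w=b+y-tv\in\delta U$, where $b\in B$ and $y\in K(te)$. By symmetry we may assume $t\ge0$. If $t\ge\delta$, then
$$(b+y)/t=v+w/t\in K(e)\cap(v+U).$$
If $t<\delta$, then
$$b+(y+ty_-)=w+t(y_-+v)\in(B+K(0))\cap(U+U).$$
Both are impossible. ∎

**Theorem 3.2.** *Let $\dim X<\infty$ and let $Y$ be any topological vector space. If $F$ is $D$-convex, $\bar x\in\operatorname{int}C$ and $\bar y\in FE(F(\bar x),B)$, then $\partial_{FE}F(\bar x,\bar y)$ contains an operator of rank at most one.*

**Proof.** By Lemma 2.1, it suffices to find, for each convex cone $K$ satisfying (K1), an operator $T$ of rank at most one with $K_T$ $B$-strict. We use induction on $\dim X$. Dimension zero is trivial.

Let $X=\mathbb Re$ be one-dimensional, and put $P=\operatorname{cl}K(e)$ and $Q=-\operatorname{cl}K(-e)$. If some $v$ lies outside $P\cup Q$, Lemma 3.1 shows that $T(te)=tv$ will do.

Otherwise the two closed sets $P$ and $Q$ cover $Y$, so one of them has an interior point. As $P-Q\subset\operatorname{cl}K(0)$, the closed convex set $G=\operatorname{cl}(B+K(0))$ has an interior point $a$. Since $0\notin G$, there is $\varepsilon\in(0,1)$ with $\varepsilon a\notin G$. Separation from a convex set with nonempty interior gives $g\in Y^*$ with
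$$\varepsilon g(a)\le\inf g(G)<g(a).$$
Hence $g(a)>0$, $\inf g(B)>0$, and $g\ge0$ on $K(0)$. We may therefore choose $v$ with $\sup g(Q)\le g(v)\le\inf g(P)$. For $T(te)=tv$ we have $g\ge0$ on $K_T$, so $K_T$ is $B$-strict.

Now let $\dim X\ge2$. We claim that $K(\mathbb Re)=\bigcup_tK(te)$ is $B$-strict for some $e\ne0$. Put
$$Z=\{x:0\in\operatorname{cl}K(x)\}.$$
This set is closed. Indeed, take a basis $(e_i)$ and points $a_i\in K(e_i)$, $a_i'\in K(-e_i)$. The map $s(\sum t_ie_i)=\sum(t_i^+a_i+t_i^-a_i')$ is a continuous selection of $K$ vanishing at zero. If $x_k\in Z$ and $x_k\to x$, then $s(x-x_k)\in\operatorname{cl}K(x)$ and $s(x-x_k)\to0$, so $x\in Z$.

If some $e\neq0$ lies outside $Z\cup(-Z)$, the claim follows from Lemma 3.1 with $v=0$. If not, the closed sets $Z$ and $-Z$ cover the connected set $X\setminus\{0\}$, and both meet it. They therefore share a point $e\ne0$. Then
$$K(\pm e)\subset K(\pm e)+\operatorname{cl}K(\mp e)\subset\operatorname{cl}K(0),$$
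and the claim holds again.

Let $\pi:X\to X/\mathbb Re$ be the quotient map. By the claim, $K'=\{(\pi x,y):(x,y)\in K\}$ satisfies (K1). Let $T'$ be the operator that the induction hypothesis gives for $K'$. Then $T=T'\pi$ satisfies $K_T=K'_{T'}$. ∎

## 4. Set-valued mappings without strict subgradients

Let $X$ be a normed space. Call a sequence $(E_n)$ of nonzero finite-dimensional subspaces *independent* if
$$\|x_k\|\le4\Big\|\sum_nx_n\Big\|\tag{4.1}$$
for every $k$ and every finitely supported sequence with $x_n\in E_n$. The next lemma is Mazur's standard construction.

**Lemma 4.1.** *For each $n$, let $\mathcal E_n$ be a family of nonzero finite-dimensional subspaces of $X$. Suppose that every closed subspace of finite codimension contains a member of each $\mathcal E_n$. Then there is an independent sequence with $E_n\in\mathcal E_n$.*

**Proof.** Take $\varepsilon_n>0$ with $\prod(1+\varepsilon_n)\le2$. Given $E_1,\dots,E_n$, choose finitely many norm-one functionals that norm their sum within the factor $1+\varepsilon_n$. Choose $E_{n+1}\in\mathcal E_{n+1}$ in the intersection of their kernels. Every partial sum of $\sum x_n$ then has norm at most $2\|\sum x_n\|$, which gives (4.1). ∎

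**Theorem 4.1.** *Let $(E_n)$ be an independent sequence in a normed space $X$, and let $Y$ contain a copy of $\ell_r$, where $0<r<1$. Let $z_0$ be the first unit vector of that copy, and put*
$$\Delta=\Big\{y\in\ell_r:y\ge0,\ \sum y_i=1\Big\}.$$
*There is a map $F:X\to2^Y$ whose graph is a closed convex cone and which has the continuous selection $x\mapsto\|x\|z_0$, with the following properties. For every convex $B$ with $z_0\in B\subset\Delta$, and $D=\operatorname{cone}B$:*

*(a) $F$ is $D$-convex and $0\in FE(F(0),B)$;*

*(b) $\partial_{FE}F(0,0)$ contains no operator $T$ such that*
$$Tx_n\to0\quad\text{for some unit vectors }x_n\in E_n.\tag{4.2}$$

**Proof.** *Construction.* Let $S_n$ be a countable dense subset of the unit sphere of $E_n$. Choose positive integers $d_m$ with
$$m^r\,2^{-(1-r)d_m}\le\tfrac12.\tag{4.3}$$
A *node* is a tuple $\sigma=(m,k;u_1,\dots,u_i)$ with integers $m,k\ge1$ and $i\ge0$, and with $u_1,\dots,u_i\in\bigcup S_n$. There are countably many nodes, so we may fix an injection $\nu$ from the nodes to $\mathbb N$.

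A *branch* is a node $\beta=(m,k;u_1,\dots,u_{d_m})$ such that
$$u_{i+1}\in S_{\nu(m,k;u_1,\dots,u_i)}\qquad(0\le i<d_m).$$
Write $m(\beta)=m$. Index the unit vectors of $\ell_r$ other than $z_0$ as $z_\beta$, one for each branch, and put
$$x_\beta=4\cdot2^{d_m}(u_1+\dots+u_{d_m}),\qquad y_\beta=\frac{z_\beta}{m}-z_0.$$
Let $K$ be the convex cone of all pairs
$$\Big(x+\sum\lambda_\beta x_\beta,\ \ tz_0+\sum\lambda_\beta y_\beta\Big),$$
where $x\in X$, $t\ge\|x\|$, and $(\lambda_\beta)$ is nonnegative and finitely supported. Let $F$ be the map with graph $\operatorname{cl}K$. It is $D$-convex, and $\|x\|z_0\in F(x)$.

*An inequality.* For weights $(\lambda_\beta)$ as above, put
$$\Lambda=\sum\lambda_\beta,\qquad\alpha=\Big\|\sum\lambda_\beta x_\beta\Big\|,\qquad\rho=\Big(\sum\big(\lambda_\beta/m(\beta)\big)^r\Big)^{1/r}.$$
We claim that
$$\Lambda\le\max\{\alpha,\rho\}.\tag{4.4}$$
Let $\lambda(\sigma)$ be the total weight of the branches that begin with $\sigma$. For $\sigma=(m,k;u_1,\dots,u_i)$ with $i<d_m$, put
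$$w_\sigma=4\cdot2^{d_m}\sum_{u\in S_{\nu(\sigma)}}\lambda(\sigma,u)\,u\in E_{\nu(\sigma)}.$$
Then $\sum\lambda_\beta x_\beta=\sum w_\sigma$. Since $\nu$ is injective, (4.1) gives $\|w_\sigma\|\le4\alpha$. On the other hand, the triangle inequality gives, for each $u\in S_{\nu(\sigma)}$,
$$\|w_\sigma\|\ge4\cdot2^{d_m}\big(2\lambda(\sigma,u)-\lambda(\sigma)\big).$$
Hence $\lambda(\sigma,u)\le\frac12\lambda(\sigma)+2^{-d_m-1}\alpha$. Iterating along a branch, we get
$$\lambda_\beta\le2^{-d_{m(\beta)}}(\Lambda+\alpha).$$
By (4.3),
$$\Lambda=\sum\lambda_\beta^{1-r}m(\beta)^r\big(\lambda_\beta/m(\beta)\big)^r\le\tfrac12(\Lambda+\alpha)^{1-r}\rho^r\le\tfrac12\max\{\Lambda+\alpha,\rho\}.$$
This proves (4.4).

*Proof of (a).* An element of $B+K(0)$ has the form
$$w=(b_0+t-\Lambda)z_0+\sum\big(b_\beta+\lambda_\beta/m(\beta)\big)z_\beta,\qquad b\in\Delta,\quad t\ge\alpha.$$
Put $\eta=\|w\|_r$. The coordinates along the $z_\beta$ show that $\rho\le\eta$ and $1-b_0=\sum b_\beta\le\eta$. By (4.4), $t-\Lambda\ge-\rho$. The coordinate along $z_0$ now gives $\eta\ge1-2\eta$, so $\eta\ge1/3$. Thus $K(0)$ is $B$-strict.

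If a net $(x_i,y_i)$ in $K$ converges to $(0,y)$, then the points $y_i+\|x_i\|z_0$ lie in $K(0)$ and converge to $y$. Hence $F(0)=\operatorname{cl}K(0)$, and (a) follows.

*Proof of (b).* Let $T$ satisfy (4.2), and let $U$ be a neighbourhood of zero in $Y$. Choose $m$ such that $z_\beta/m\in U$ for all $\beta$. Then choose an open neighbourhood $V$ of zero with
$$-4\cdot2^{d_m}(V+\dots+V)\subset U\qquad(d_m\text{ summands}).$$
For all but finitely many $n$, some $u\in S_n$ has $Tu\in V$. Only finitely many nodes are sent by $\nu$ to the exceptional indices. Choose $k$ different from the second entry of each of these nodes.

We can now choose $u_1,\dots,u_{d_m}$ in turn so that $\beta=(m,k;u_1,\dots,u_{d_m})$ is a branch and every $Tu_i$ lies in $V$. Then $y_\beta\in F(x_\beta)$ and
$$z_0+(y_\beta-Tx_\beta)=z_\beta/m-Tx_\beta\in U+U.$$
As $z_0\in B$ and $U$ was arbitrary, $T\notin\partial_{FE}F(0,0)$. ∎

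**Theorem 4.2.** *Let $X$ be a normed space and $0<p<1$. Then $(X,\ell_p)$ has (S) if and only if $\dim X<\infty$. In infinite dimensions it fails for a map whose graph is a closed convex cone, with $D$ either a ray or the usual positive cone of $\ell_p$.*

**Proof.** In view of Theorem 3.2, let $\dim X=\infty$. We recall the proof of the known fact that every $T\in L(X,\ell_p)$ satisfies
$$\lim_{n\to\infty}\ \sup_{\|x\|\le1}\ \sum_{i>n}|(Tx)_i|^p=0.\tag{4.5}$$
If not, there are $\delta>0$, disjoint finite sets $I_k$ and vectors $v_k$ in the unit ball with $\sum_{i\in I_k}|(Tv_k)_i|^p\ge\delta$. Average over independent random signs $\varepsilon_k$, using $|s+t|^p+|{-s}+t|^p\ge|s|^p$. This gives
$$\|T\|^pn^p\ge\mathbf E\Big\|\sum_{k\le n}\varepsilon_kTv_k\Big\|_p^p\ge n\delta/2,$$
which is false for large $n$.

By Lemma 4.1 there is an independent sequence with $\dim E_n=n+1$. Given $T$, choose a unit vector $x_n\in E_n$ such that the first $n$ coordinates of $Tx_n$ vanish. By (4.5), $Tx_n\to0$. So every $T$ satisfies (4.2), and we apply Theorem 4.1 with $B=\{z_0\}$ or $B=\Delta$. ∎

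**Theorem 4.3.** *Let $0\le p<1$, and let $X$ be a separable Banach space that does not embed in $L_0$. Then $(X,L_p)$ does not have (S).*

**Proof.** Put $r=p$ if $p>0$, and $r=1/2$ if $p=0$. Then $L_p$ contains a copy of $\ell_r$. It is spanned by disjointly supported functions in the first case, and by independent copies of $\theta_{1/2}$ in the second.

Let $\mathcal E_n$ consist of the finite-dimensional subspaces $E\subset X$ that admit no operator $T_E:E\to L_r$ with
$$\|x\|/n\le\|T_Ex\|_r\le\|x\|\qquad(x\in E).\tag{4.6}$$
Suppose that some closed subspace $H$ of finite codimension contains no member of $\mathcal E_n$. Choose $T_E$ as in (4.6) for each finite-dimensional $E\subset H$. Put $\varphi(x)=\lim_E\|T_Ex\|_r^r$ for $x\in H$, the limit being taken along an ultrafilter that refines the order filter of these subspaces.

The function $\varphi$ is subadditive and $r$-homogeneous, and $n^{-r}\|x\|^r\le\varphi(x)\le\|x\|^r$. In particular it is continuous. By Lemma 2.3(a), $e^{-\varphi}$ is positive definite, so Lemma 2.3(b) embeds $H$ in $L_0$. Then $X\cong H\oplus\mathbb R^k$ embeds in $L_0\oplus L_0\cong L_0$, a contradiction.

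Lemma 4.1 therefore gives an independent sequence with $E_n\in\mathcal E_n$. Every $R\in L(X,L_r)$ satisfies
$$\min\{\|Rx\|_r:x\in E_n,\ \|x\|=1\}\le\|R\|/n.$$
For $p>0$, this shows that every $T\in L(X,L_p)$ satisfies (4.2).

For $p=0$, let $T\in L(X,L_0)$ and $\varepsilon>0$, and take $R=1_AT$ from Lemma 2.2. Since $|Tx|_0\le\varepsilon+\|Rx\|_{1/2}^{1/2}$,
$$\limsup_n\ \min\{|Tx|_0:x\in E_n,\ \|x\|=1\}\le\varepsilon.$$
As $\varepsilon$ is arbitrary, (4.2) holds again. Theorem 4.1 completes the proof. ∎

## 5. Subdifferentials of mappings into $L_p$

For $0\le p<1$ the dual of $L_p$ is $\{0\}$, so scalarisation is not available. We use the following criterion instead.

**Lemma 5.1.** *Let $X$ be normed and let $K$ satisfy (K1) and (K2). Suppose there are $J\in L(X,Y)$ and a neighbourhood $V$ of zero such that $Ju\notin K(0)+V$ whenever $\|u\|=1$. Then $K_{\lambda J}$ is $B$-strict for all large $\lambda$.*

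**Proof.** Choose a balanced neighbourhood $U$ of zero with $U+U\subset V$ and $(U+U+U)\cap(B+K(0))=\emptyset$. Choose $\delta\in(0,1]$ such that $Jx\in U$ and $K(x)\cap U\ne\emptyset$ whenever $\|x\|\le\delta$. Let $\lambda\ge1/\delta$, and suppose that
$$w=b+y-\lambda Jx\in\delta U,\qquad b\in B,\quad(x,y)\in K.$$
Put $s=\lambda\|x\|$. If $s\le\delta$, take $y'\in K(-x)\cap U$. Then
$$b+(y+y')=w+J(\lambda x)+y'\in(B+K(0))\cap(U+U+U).$$
If $s>\delta$, then $\|x/s\|=1/\lambda\le\delta$, so we may take $y'\in K(-x/s)\cap U$. Then
$$J\Big(\frac{x}{\|x\|}\Big)=\Big(\frac{b+y}{s}+y'\Big)-y'-\frac ws\in K(0)+V.$$
Both are impossible. ∎

**Lemma 5.2.** *If $0<p<1$ and $1+p<q<2$, then $\mathbf E|1+\lambda\theta_q|^p<1$ for some $\lambda>0$.*

**Proof.** The density $h$ of $\theta_q$ is even and bounded, and $s^{1+q}h(s)\to c_q>0$ as $s\to\infty$ [5, Chapter XVII]. Put $H(s)=|1+s|^p+|1-s|^p-2$. This is $O(s^2)$ at zero and $O(s^p)$ at infinity. By dominated convergence, as $\lambda\downarrow0$,
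$$\frac{\mathbf E|1+\lambda\theta_q|^p-1}{\lambda^q}=\int_0^\infty H(s)\frac{h(s/\lambda)}{\lambda^{1+q}}\,ds\longrightarrow c_qI,$$
where
$$I=\int_0^\infty\frac{H(s)}{s^{1+q}}\,ds=\lim_{\varepsilon\downarrow0}\int_{|u-1|>\varepsilon}\frac{|u|^p-1}{|1-u|^{1+q}}\,du.$$
Substitute $1/u$ for $u$ on the part where $|u|>1$. The interval between $1-\varepsilon$ and $1/(1+\varepsilon)$ contributes $O(\varepsilon^{2-q})$. Hence
$$I=\int_{-1}^1\frac{(1-|u|^p)\,(|u|^{q-1-p}-1)}{(1-u)^{1+q}}\,du<0.\qquad∎$$

**Theorem 5.1.** *Let $X$ be a Banach space, and assume one of the following:*

*(i) $p=0$ and $X$ embeds in $L_0$;*

*(ii) $0<p<1$ and $X$ embeds in $L_q$ for some $q\in(1+p,2]$.*

*Then for every closed convex cone $P\subsetneq L_p$ there is $J\in L(X,L_p)$ that maps the unit sphere of $X$ to a set at positive distance from $P$.*

**Proof.** Realise the range space as $L_p([0,1]^{\mathbb N})$, with coordinates $\omega_1,\omega_2,\dots$. Put $d(f)=\inf_{y\in P}|f-y|_p$. This function is continuous and subadditive, and it vanishes exactly on $P$. It also satisfies $d(f)\le|f|_p$ and $d(af)\le\max\{1,a\}\,d(f)$ for $a>0$.

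For $j\in L(X,L_p[0,1])$, write $(j_nx)(\omega)=(jx)(\omega_n)$. If the conclusion fails, then
$$\inf_{\|x\|=1}d(1_Aj_nx)=0\tag{5.1}$$
for every such $j$, every $n$ and every measurable $A$. We shall deduce that $P=L_p$.

*Case (ii).* Since $L_2$ embeds in $L_q$, we may assume $q<2$. After renorming, we may also assume $X\subset L_q$. By Lemma 2.3 there is $j$ such that $jx$ has the law of $\|x\|\theta_q$. It is continuous into $L_p$ because $p<q$. By Lemma 5.2, fix $\lambda>0$ with $\kappa=\mathbf E|1+\lambda\theta_q|^p<1$.

Let $f=\sum c_i1_{A_i}$ be a simple function, where the $A_i$ are disjoint and depend only on $\omega_1,\dots,\omega_n$. By (5.1), unit vectors $x_i$ can be chosen so that
$$g=\lambda\sum|c_i|\,1_{A_i}\,j_{n+1}x_i$$
has $d(g)$ as small as we wish. By independence and symmetry, $|f-g|_p=\kappa|f|_p$. Hence $d(f)\le\kappa|f|_p$.

Such functions are dense, so this inequality holds on all of $L_p$. For $y\in P$ it gives $d(f)\le d(f-y)\le\kappa|f-y|_p$. Thus $d\le\kappa d$, so $d=0$ and $P=L_p$.

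*Case (i), Step 1: the choice of $j$.* Let $R:X\to L_0$ be an embedding. There is $\varepsilon>0$ with $\mathbf P(|Rx|\ge\varepsilon)\ge2\varepsilon$ for all unit vectors $x$. Multiplying $R$ by the indicator from Lemma 2.2 gives an operator $R'$ with
$$\mathbf P(|R'x|\ge\varepsilon)\ge\varepsilon,\qquad\mathbf P(|R'x|>s)\le M/s\qquad(\|x\|=1,\ s>0).\tag{5.2}$$
Identify $[0,1]^2$ with $[0,1]$ as measure spaces. Put $jx=\theta_1R'x$, where the Cauchy variable $\theta_1$ is independent of the range of $R'$.

*Step 2: a closed family of laws.* Fix a measurable set $A$. Let $\mathcal M(A)$ be the set of laws $\mu$ on $\mathbb R$ with the following property. For every $n$ and every $\eta>0$, there is a random variable $\xi$ of law $\mu$ that depends on finitely many of $\omega_{n+1},\omega_{n+2},\dots$ and satisfies $d(1_A\xi)<\eta$.

The set $\mathcal M(A)$ is closed under positive dilations. It is closed under convolution, since we may use disjoint blocks of coordinates.

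To show that $\mu\in\mathcal M(A)$, it is enough to find, for each $n$, variables $\xi_k$ depending on finitely many coordinates beyond $n$, with laws converging weakly to $\mu$ and with $d(1_A\xi_k)\to0$. Indeed, let $Q_k$ and $Q$ be the quantile functions of $\xi_k$ and $\mu$. Using one further coordinate, write $\xi_k=Q_k(U_k)$ with $U_k$ uniform on $(0,1)$. Then $Q(U_k)$ has law $\mu$. Since $Q_k\to Q$ almost everywhere, $|\xi_k-Q(U_k)|_0\to0$, and so $d(1_AQ(U_k))\to0$. In particular, $\mathcal M(A)$ is weakly closed.

*Step 3: every $\mathcal M(A)$ contains the Cauchy law.* By (5.1), choose unit vectors $x_n$ with $d(1_Aj_nx_n)\to0$. By (5.2), a subsequence of $(R'x_n)$ converges in law to a variable $\zeta$ with $\mathbf P(|\zeta|\ge\varepsilon)\ge\varepsilon$ and $\mathbf P(|\zeta|>s)\le M/s$.

By Step 2, $\mathcal M(A)$ contains the law of $\theta_1\zeta$, the two factors being independent. Its characteristic function at $t\ne0$ is
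$$\mathbf Ee^{-|t||\zeta|}=1-|t|\,\psi(|t|),\qquad\text{where }\ \psi(a)=\int_0^\infty e^{-as}\,\mathbf P(|\zeta|>s)\,ds.$$
The function $\psi$ is positive and decreasing, and $a\psi(a)\to0$ as $a\downarrow0$. For $t>0$,
$$|\psi(at)-\psi(a)|\le M\int_0^\infty\frac{|e^{-ats}-e^{-as}|}{s}\,ds=M|\log t|.$$
So $\psi(at)/\psi(a)\to1$ as $a\downarrow0$ if $\psi(0+)=\infty$. The same is clear if $\psi(0+)<\infty$. With $n(a)=\lfloor1/(a\psi(a))\rfloor$, it follows that
$$\big(1-a|t|\,\psi(a|t|)\big)^{n(a)}\longrightarrow e^{-|t|}\qquad(a\downarrow0).$$
The left side is the characteristic function of a dilated convolution power of the law of $\theta_1\zeta$. By Step 2, the law of $\theta_1$ belongs to $\mathcal M(A)$.

*Step 4: a stopped random walk.* Fix a measurable set $A$, a number $c\in\mathbb R$ and $\eta>0$. By the Chung–Fuchs theorem [4], a random walk with independent standard Cauchy steps almost surely visits each nonempty open interval. Choose $m$ such that it visits $(c-\eta,c+\eta)$ at one of the times $1,\dots,m$ with probability greater than $1-\eta$.

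We construct $\xi_1,\dots,\xi_m$ inductively, writing $W_i=\xi_1+\dots+\xi_i$. Given $\xi_1,\dots,\xi_{k-1}$, put
$$A_k=A\cap\{|W_i-c|\ge\eta\ \text{ for }1\le i<k\}.$$
By Step 3 for $A_k$, there is a standard Cauchy variable $\xi_k$ with $d(1_{A_k}\xi_k)<\eta/m$. It can be taken to depend on finitely many coordinates, all beyond those used by $\xi_1,\dots,\xi_{k-1}$. The $\xi_k$ are then independent.

The function $g=\sum_k1_{A_k}\xi_k$ vanishes off $A$. On $A$ it is the walk stopped at its first visit to $(c-\eta,c+\eta)$, or at time $m$ if there is none by then. Therefore $|c1_A-g|_0\le2\eta$, while $d(g)<\eta$. As $\eta$ is arbitrary, $c1_A\in P$. So $P$ contains all simple functions, and $P=L_0$. ∎

**Theorem 5.2.** *Let $X$ be a separable Banach space.*

*(a) The pair $(X,L_0)$ has (S) if and only if $X$ embeds in $L_0$.*

*(b) Let $0<p<1$. The pair $(X,L_p)$ has (S) if $X$ embeds in $L_q$ for some $q\in(1+p,2]$, and only if $X$ embeds in $L_0$.*

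*(c) Let $X=\ell_q$ or $L_q$, with $1\le q<\infty$. Suppose that $p=0$, or that $0<p<1$ and $q>1+p$. Then $(X,L_p)$ has (S) if and only if $q\le2$.*

**Proof.** The necessary conditions in (a) and (b) are Theorem 4.3. For sufficiency, let $F$ be as in Definition 2.4 and take $K$ from Lemma 2.1. The closed convex cone $P=\operatorname{cl}K(0)$ does not meet $-B$, so $P\ne L_p$. Theorem 5.1 provides an operator $J$ as required in Lemma 5.1. By Lemma 2.1, $\lambda J\in\partial_{FE}F(\bar x,\bar y)$ for large $\lambda$.

For (c), recall that $\ell_q$ embeds in $L_q$, and that $L_q$ embeds in $L_0$ when $q\le2$ by Lemma 2.3. When $q>2$ neither space embeds in $L_0$, since Banach subspaces of $L_0$ embed in $L_{1/2}$ (as (5.2) shows) and hence have cotype 2. ∎

Subgradients of rank at most one suffice when $Y$ is locally convex [10] and when $X$ is finite-dimensional. In the infinite-dimensional positive cases of Theorem 5.2, even compact operators do not suffice.

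**Corollary 5.1.** *Let $X$ be an infinite-dimensional Banach space, and assume (i) or (ii) of Theorem 5.1. There is a map $F:X\to2^{L_p}$ as in Definition 2.4, with $D$ a ray, such that $\partial_{FE}F(0,0)$ is nonempty but contains no compact operator.*

**Proof.** Take an independent sequence with $\dim E_n=n+1$, and let $F$ be the map of Theorem 4.1 with $B=\{z_0\}$. It has a strict subgradient at $(0,0)$ by Theorem 5.2.

By Riesz's lemma, the unit sphere of $E_n$ contains $n+1$ points at mutual distances at least one. If $T$ is compact, total boundedness lets us choose two of them, $u_n$ and $v_n$, with $|Tu_n-Tv_n|_p\to0$. The vectors $(u_n-v_n)/\|u_n-v_n\|$ then satisfy (4.2), so $T\notin\partial_{FE}F(0,0)$. ∎

**Remark 5.1.** The integral $I$ in Lemma 5.2 changes sign at $q=1+p$. We do not know whether $(\ell_q,L_p)$ has (S) when $0<p<1$ and $1\le q\le1+p$.
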